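# Rigidity of Computational-Statistical Gaps in Analytic Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian single-index model with link $\sigma$, statistical query and low-degree algorithms need about $d^{k^\star/2}$ samples, where $k^\star$ is the generative exponent of $\sigma$. Damian, Pillaud-Vivien, Lee and Bruna showed that smooth links attain every value of $k^\star$, and gave one deterministic link in closed form with $k^\star>2$, namely $z^2e^{-z^2}$. We ask which analytic links are hard, and find that this example is extremal and, among meromorphic links that do not oscillate, essentially unique.

Every real-analytic link with finitely many critical points has $k^\star\le 4$, so $O(d^2)$ samples always suffice in polynomial time. If such a link extends meromorphically to the complex plane, then $k^\star>2$ if and only if it is a function of $z^2e^{-z^2}$. We deduce that links computed by tanh, sigmoid, softplus, SiLU or GELU networks have $k^\star\le2$, for every depth, width and choice of weights. The hypotheses are needed: we construct a non-meromorphic analytic link with $k^\star=3$, and oscillating entire links with any prescribed $k^\star$.

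## 1 Introduction

### 1.1 Problem Setup

We study the model
$$Y=\sigma(w^\star\cdot X)+\tau\xi,\qquad X\sim N(0,I_d),\quad \xi\sim N(0,1)\text{ independent of }X. \tag{1}$$
The link $\sigma:\mathbb R\to\mathbb R$ and the noise level $\tau\ge0$ are fixed while $d$ grows. The task is to estimate the unit vector $w^\star$ from $n$ independent samples. We write $Z=w^\star\cdot X$, and $\mathrm{He}_k$ for the monic Hermite polynomials.

**Definition 1.1 (Generative Exponent [DPLB24]).** The generative exponent of $\sigma$ is
$$k^\star(\sigma)=\min\{k\ge1:\ \mathbb E[\mathrm{He}_k(Z)\mid\sigma(Z)]\neq0\}.$$

When $\mathbb E[\sigma(Z)^2]<\infty$, this number governs efficient estimation, by the following results of [DPLB24].

- Additive Gaussian noise leaves the exponent unchanged (Theorem 5.2 there).
- A polynomial-time algorithm returns $\hat w$ with $(\hat w\cdot w^\star)^2\ge1-\epsilon^2$, with high probability, once $n\ge C(\sigma,\tau)\,(d^{k^\star/2}+d/\epsilon^2)$ (Theorem 4.1).
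- The power $k^\star/2$ is optimal for statistical query and low-degree algorithms (Section 3), whereas $O(d)$ samples suffice without computational constraints (Section 6).

We accordingly say that $\sigma$ *has a gap* if $k^\star(\sigma)>2$.

Every exponent is attained by a $C^\infty$ link [DPLB24, Theorem 5.1]. Those links come from integrating a differential equation, and they are constant on intervals. Most smooth links in use are instead analytic, and the only analytic deterministic link with a gap in [DPLB24] is
$$\sigma_4(z)=z^2e^{-z^2},\qquad k^\star(\sigma_4)=4.$$
This raises the question of the present paper: *which analytic links have a gap, and how large can it be?*

**Definition 1.2 (Tame Link).** A link is *tame* if it is real-analytic on $\mathbb R$ and $\sigma'$ has finitely many real zeros.

The class is large. The real field expanded by $\exp$ and the Gaussian distribution function $\Phi$ is o-minimal [Wil99], meaning that every definable subset of $\mathbb R$ is a finite union of points and intervals. Hence every nonconstant analytic link given by a finite real formula in arithmetic operations, roots, $\exp$, $\log$ and $\Phi$ is tame.

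### 1.2 Background and Related Work

The condition $k^\star\le2$ for recovery from linearly many samples goes back to [MM18, BKM+19]. It holds for polynomial links, because a large label forces a large input [CM20], [DPLB24, Example 2.7]. Gradient methods that exploit this are analyzed in [LOSW24]. Damian, Lee and Bruna [DLB25] proved the same bound for continuous piecewise linear links, including multi-index ones. For networks with other activations, their bounds need extra structure or exclude a null set of weights.

Links with a gap are widely regarded as fine-tuned; see the discussion in [DKLM26]. Cornacchia, Mikulincer and Mossel [CMM25] showed that a random shift of the input removes the gap. Such results show that exceptional links are rare, but they neither identify them nor bound their exponent. We know of no earlier upper bound on $k^\star$ for tame links in general.

We start from the integrated level-set condition of [DPLB24] and the use of extreme inputs in [CM20]. The difficulty is that a bounded link can give extreme and moderate inputs the same label, so the two can compensate each other. This is what happens for $\sigma_4$.

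For bounded $\sigma$, having a gap means that $\int\sigma^n\,d\gamma=\int\sigma^n\,d\gamma'=0$ for all $n$, where $d\gamma=\gamma'(z)\,dz$ is the differential of the Gaussian density. This is a transcendental relative of the polynomial moment problem, whose solutions are explained by common composition factors [PM09, GP14]. We borrow the use of monodromy from that literature, although its theorems concern algebraic functions and do not apply here.

### 1.3 Summary of Main Results

The first result shows that, for tame links, the hierarchy $d^{k^\star/2}$ stops at $d^2$.

**Theorem 1.3 (informal version of Theorem 2.2 and Corollary 2.3).** *Every tame link has $k^\star\le4$ and can be learned efficiently from $O(d^2)$ samples.*

The second, which is our main theorem, identifies all meromorphic tame links with a gap.

**Theorem 1.4 (informal version of Theorem 3.1).** *A tame link that is meromorphic on $\mathbb C$ has a gap if and only if it is a function of $z^2e^{-z^2}$.*

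Together they settle the case of smooth neural networks, with no genericity assumption.

**Theorem 1.5 (informal version of Theorem 4.1).** *No link computed by a tanh, sigmoid, softplus, SiLU, erf or GELU network has a gap.*

With the constructions of Proposition 2.5 and Theorem 5.1, we obtain the exact set of exponents in each of the following classes.

| Class of nonconstant links | Values of $k^\star$ |
|---|---|
| networks of Theorem 4.1 | $1,2$ |
| tame and meromorphic | $1,2,4$ |
| tame | $1,2,3,4$ |
| entire | every $k\ge1$ |

Finally, Theorem 5.2 shows, without any analyticity, that exponent $k$ requires at least $k$ monotone pieces.

**Notations.** We write $\gamma$ for the standard Gaussian density, $G(z)=e^{-z^2/2}$, and $f\sim g$ when $f/g\to1$. By the tower property, $k^\star(g\circ\sigma)\ge k^\star(\sigma)$, with equality if $g$ is injective. Since $(\mathrm{He}_{j-1}G)'=-\mathrm{He}_jG$, we have $k^\star(\sigma)\ge k$ if and only if
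$$\int T(\sigma(z))\,(z^lG)'\,dz=0\qquad\text{for }0\le l\le k-2 \tag{2}$$
and all bounded measurable $T$. It is enough to check continuous $T$.

**Puiseux Series.** A *Puiseux series* is a function of small $t>0$ given by a convergent real series in $t^{1/N}$, for some $N$, with finitely many negative powers. These functions form a field, and each nonzero one is asymptotic to some $ct^\alpha$. If $c,\alpha>0$, its inverse function is again a Puiseux series. In particular, a Puiseux series that tends to zero is $O(t^\eta)$ for some $\eta>0$, and no Puiseux series is asymptotic to a positive multiple of $\log(1/t)$.

## 2 The Generative Exponent of a Tame Link

A tame link has a limit $y\in[-\infty,\infty]$ at $+\infty$. We call it *normalized* if it tends to $0$ from above there. Any tame link can be normalized without changing its exponent. If $y$ is finite, replace $\sigma$ by $\pm(\sigma-y)$. If $y=\pm\infty$, replace it by $\frac\pi2\mp\arctan\sigma$, which has no real zero.

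Let $\sigma$ be normalized. For small $t>0$, let $a(t)$ be the largest solution of $\sigma(z)=t$. If $\sigma$ also tends to $0$ from above at $-\infty$, set $\iota=1$ and let $-b(t)$ be the smallest solution. Otherwise set $\iota=0$ and $b=a$. Both $a$ and $b$ tend to infinity as $t\to0$.

**Lemma 2.1 (Tail Identities).** *Let $\sigma$ be tame and normalized. For $0\le l\le k^\star(\sigma)-2$, the function*
$$F_l(t)=a^lG(a)-\iota\,(-b)^lG(b)$$
*is a Puiseux series. It vanishes identically if $\sigma$ has no real zero.*

In words, the contribution of the tails to each vanishing moment must be cancelled at the zeros of $\sigma$, where analyticity allows only powers of $t$. Once $k^\star\ge3$, however, $a^2$ is of order $\log(1/t)$. Four identities are enough to write this logarithm as a ratio of Puiseux series, which is impossible.

**Theorem 2.2 (Universal Bound).** *Every tame link has $k^\star(\sigma)\le4$. Moreover:*

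1. *If $k^\star\ge2$, then $\sigma$ is even, or $\sigma(z)=y+O(e^{-cz^2})$ along at least one tail, for some $y\in\mathbb R$ and $c>0$.*
2. *If $k^\star\ge3$, there are $y\in\mathbb R$, $c\ne0$ and $p>0$ such that*
$$\sigma(z)-y\sim c\,\big(|z|\,e^{-z^2/2}\big)^p\qquad\text{as }|z|\to\infty.$$
3. *If $k^\star=4$, then $\sigma$ is even.*

The proofs for this section are in Appendix A. Combining the theorem with the algorithm recalled in Section 1.1 gives the following.

**Corollary 2.3 (Quadratic Sample Complexity).** *Let $\sigma$ be tame with $\mathbb E[\sigma(Z)^2]<\infty$. In model (1), $C(\sigma,\tau)(d^2+d/\epsilon^2)$ samples suffice to find $\hat w$ with $(\hat w\cdot w^\star)^2\ge1-\epsilon^2$, in polynomial time and with high probability. If the tails of $\sigma$ are not of the form in Theorem 2.2(2), then $C(\sigma,\tau)\,d/\epsilon^2$ samples suffice.*

The tail in Theorem 2.2(2) encodes the mean and variance of the input. For tame links, the gap is therefore destroyed by every shift or rescaling, and not only by a random one.

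**Corollary 2.4 (At Most One Hard Gaussian).** *For a tame link $\sigma$, there is at most one pair $(\mu,s)\in\mathbb R\times(0,\infty)$ such that $z\mapsto\sigma(\mu+sz)$ has a gap.*

The links $z$, $z^2$ and $\sigma_4$ have exponents $1$, $2$ and $4$. An asymmetric deformation of $\sigma_4$ gives the remaining value.

**Proposition 2.5 (Exponent Three).** *There is a bounded tame link with $k^\star=3$.*

**Remark 2.6 (Other Label Noise).** The form of the noise in (1) matters. If $Y\in\{\pm1\}$ has conditional mean $\sigma(Z)$, then the exponent of $(Z,Y)$ is the index of the first nonzero Hermite coefficient of $\sigma-\mathbb E\sigma$. It equals $k$ for the tame function $c\,\mathrm{He}_k(\sqrt2z)\,G(z)$.

## 3 Rigidity of Meromorphic Links

Relabeling $\sigma_4$ cannot lower its exponent, so every nonconstant function of $\sigma_4$ has a gap. Among meromorphic tame links there are no others.

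**Theorem 3.1 (Uniqueness of the Hard Link).** *Let $\sigma$ be a tame link that extends to a meromorphic function on $\mathbb C$. The following are equivalent:*

1. $k^\star(\sigma)\ge3$;
2. $k^\star(\sigma)=4$;
3. $\sigma(z)=g(z^2e^{-z^2})$ *for a meromorphic function $g$ on $\mathbb C$.*

No growth condition is imposed, and nothing is assumed about the non-real critical points.

The proof, in Appendix B, has two parts. The first shows that $\sigma$ is even. Otherwise the two tails differ by an exponentially small amount. We continue the tail identities into the complex plane until this discrepancy is of order one, and reach a point where $G(b)$ would have to vanish although $b$ is a meromorphic function of $a$.

For an even link, the identity for $F_1$ makes the tail of $\sigma$ a finitely-valued function of $\sigma_4$. The second part uses the monodromy of the Lambert function to show that this function is single-valued.

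## 4 Smooth Neural Networks

Given a set $\mathcal A$ of activations, the *$\mathcal A$-networks* are the smallest class of functions $\mathbb R\to\mathbb R$ that contains the affine functions, is a vector space, and contains $\varrho\circ f$ whenever it contains $f$ and $\varrho\in\mathcal A$. This allows any depth, width, biases and skip connections. We consider
$$\mathcal A_1=\Big\{\tanh x,\ \tfrac1{1+e^{-x}},\ \log(1+e^x),\ \tfrac{x}{1+e^{-x}}\Big\},\qquad \mathcal A_2=\{\Phi(x),\ x\Phi(x)\}.$$
The first set consists of tanh, sigmoid, softplus and SiLU. The second consists of erf, up to affine maps, and GELU.

**Theorem 4.1 (Networks Have No Gap).** *Let $\sigma$ be a nonconstant $\mathcal A_1$-network or $\mathcal A_2$-network. Then $k^\star(\sigma)\le2$. For an $\mathcal A_1$-network, $k^\star(\sigma)=2$ if and only if $\sigma$ is even.*

These links are Lipschitz, so each of them can be learned efficiently from $O(d/\epsilon^2)$ samples. The constant depends on the network, and we make no claim of uniformity, since networks can approximate hard links.

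The proof is in Appendix C. An $\mathcal A_1$-network cannot have a Gaussian tail, so Theorem 2.2 suffices. An $\mathcal A_2$-network can have one, and here we use Theorem 3.1.

## 5 Existence of Entire Links for any Generative Exponent

The $C^\infty$ links of [DPLB24] change direction finitely often, so Theorem 2.2 needs analyticity. It also needs the restriction on critical points, even for entire functions.

**Theorem 5.1 (Entire Links with Prescribed Exponent).** *For each $k\ge1$ there is an entire function $\sigma$, real, bounded and Lipschitz on $\mathbb R$, with $k^\star(\sigma)=k$.*

This strengthens [DPLB24, Theorem 5.1] from smooth to entire links. We take $\sigma=\cos h$ and make $h$ holomorphic on larger and larger discs, as in the proof of Carleman's approximation theorem. After each step, oscillations farther out are used to restore the moment conditions exactly.

How much oscillation does a given exponent require? A distribution on $m$ points can match $2m-1$ Gaussian moments, so looking at one level set at a time gives only $k^\star\le2m$. The true bound is half of this.

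**Theorem 5.2 (Size of Level Sets).** *Let $\sigma$ be measurable. Suppose that for some open interval $I$, the set $\sigma^{-1}(I)$ is a disjoint union of $m\ge1$ open intervals, each mapped homeomorphically onto $I$. Then $k^\star(\sigma)\le m$. For each $m$, equality holds for some piecewise continuous link.*

In particular, a continuous link made of $m$ strictly monotone pieces has $k^\star\le m$. Both theorems are proved in Appendix D.

## 6 Conclusions

For analytic links that do not oscillate forever, the computational-statistical gap is at most a factor $d$. In the meromorphic case it comes from the single function $z^2e^{-z^2}$ and its relabelings.

Some questions remain. We do not know whether a meromorphic tame link with $k^\star=2$ must be even. For networks that mix $\mathcal A_1$ and $\mathcal A_2$, we have proved only $k^\star\le4$.

The universal bound is specific to one index. The label $\sin\big(2\pi\sum_{i\le r}\Phi(Z_i)\big)$ is entire and in closed form, yet it is independent of any $r-1$ of the coordinates. It would be interesting to know whether Theorem 4.1 nevertheless extends to the generative leap of [DLB25].

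## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

By (2), the integral of $(z^lG)'$ over $A_t=\{0<\sigma<t\}$ is zero. Cut $\mathbb R$ at the finitely many critical points and zeros of $\sigma$. On each resulting open interval, $\sigma$ is strictly monotone and of constant sign.

For small $t$, such an interval meets $A_t$ only if $\sigma$ is positive on it and tends to $0$ at one of its ends. The intersection then runs from that end to the point $z(t)$ where $\sigma=t$.

The infinite ends contribute $-F_l(t)$ to the integral. A finite end $c$ is a zero of $\sigma$, of some finite order $r$, and contributes
$$\pm\big(z(t)^lG(z(t))-c^lG(c)\big).$$
Here $z(t)$ is a convergent power series in $t^{1/r}$. Thus $F_l$ is a finite sum of Puiseux series, and the sum is empty if $\sigma$ has no zero. ∎

### A.2 Proof of Theorem 2.2

We work with the normalized link. Whenever Lemma 2.1 produces a nonzero $F_l$, this link has a zero. The original limit $y$ is then finite and the normalization is affine, so statements about the tails transfer to the original link.

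**The case $k^\star\ge2$.** If $F_0=G(a)-\iota G(b)$ vanishes identically, then $\iota=1$ and $a=b$. Hence $\sigma(z)=\sigma(-z)$ for large $z$, and $\sigma$ is even by analyticity.

Otherwise $F_0\sim ct^\alpha$ with $\alpha>0$. If $c>0$, then $G(a)\ge F_0$ gives $\sigma(a)=t=O(G(a)^{1/\alpha})$. If $c<0$, then $\iota=1$, and $G(b)\ge-F_0$ gives the same bound on the left tail. This proves (1).

**The case $k^\star\ge3$.** Now $F_1=aG(a)+\iota bG(b)$ is a positive Puiseux series tending to zero, say $F_1\sim ct^\alpha$. Let $m=\min(a,b)$. Since $zG(z)$ decreases for $z>1$, we have $mG(m)\le F_1\le2mG(m)$. Therefore $m^2\sim2\alpha\log(1/t)$.

Next, $|F_0|\le G(m)\le F_1/m$. The Puiseux series $F_0/F_1$ thus tends to zero, so it is $O(t^\eta)$ for some $\eta>0$. It follows that
$$\frac{|F_0|}{G(m)}\le 2m\,\frac{|F_0|}{F_1}\longrightarrow0. \tag{3}$$
This forces $\iota=1$ and $G(a)/G(b)\to1$, that is, $a^2-b^2\to0$. Hence
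$$a^2\sim b^2\sim2\alpha\log(1/t),\qquad aG(a)\sim bG(b)\sim\tfrac c2\,t^\alpha. \tag{4}$$
Since $t=\sigma(a)=\sigma(-b)$, this proves (2) with $p=1/\alpha$.

**The case $k^\star\ge4$.** Suppose $F_0\not\equiv0$, so that $a\ne b$ for small $t$. Cauchy's mean value theorem gives a point $\zeta$ between $a$ and $b$ with
$$\frac{F_2}{F_0}=\frac{a^2G(a)-b^2G(b)}{G(a)-G(b)}=\zeta^2-2.$$
By (4), this Puiseux series is asymptotic to $2\alpha\log(1/t)$, which is impossible. So $F_0\equiv0$, $a=b$, and $\sigma$ is even. This proves (3).

**The case $k^\star\ge5$.** Since $a=b$, the Puiseux series $F_3/F_1$ equals $a^2$. This contradicts (4) in the same way, so $k^\star\le4$. ∎

### A.3 Proof of Corollary 2.4

After an affine change of variable, we may assume that one such pair is $(0,1)$. If $(\mu,s)$ is another, Theorem 2.2(2) gives
$$|\mu+sz|^pe^{-p(\mu+sz)^2/2}\sim c\,|z|^{p'}e^{-p'z^2/2}$$
for some $c,p,p'>0$. Take logarithms and compare the coefficients of $z^2$, $z$ and $\log|z|$. We get $ps^2=p'$, $\mu=0$ and $p=p'$, so $s=1$. ∎

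### A.4 Proof of Proposition 2.5

We look for a curve $a=m-n(m)$, $b=m+n(m)$, $m\in\mathbb R$, along which
$$G(a)-G(b)=\delta s^3,\qquad\text{where } s=aG(a)+bG(b) \tag{5}$$
and $\delta>0$ is small. Write $\operatorname{shc}x=\sinh(x)/x$. Then
$$G(a)-G(b)=2mn\,e^{-(m^2+n^2)/2}\operatorname{shc}(mn),\qquad s=2m\,e^{-(m^2+n^2)/2}\big(\cosh(mn)-n^2\operatorname{shc}(mn)\big).$$
Hence (5) holds if $n=q\,K(n^2,m^2n^2)$, where
$$q=\delta m^2e^{-m^2},\qquad K(n^2,x^2)=\frac{4e^{-n^2}(\cosh x-n^2\operatorname{shc}x)^3}{\operatorname{shc}x}.$$
The function $K$ is analytic near the origin, with $K(0,0)=4$. By the implicit function theorem, $\nu=K(A\nu^2,B\nu^2)$ has an analytic solution $\nu(A,B)$ near the origin, with $\nu(0,0)=4$. Set
$$n(m)=q\,\nu(q^2,m^2q^2).$$
For small $\delta$, this solves the equation on all of $\mathbb R$. The function $n$ is analytic, even, and positive for $m\ne0$. It satisfies $|n'|\le\frac12$ and $n,n'=O(e^{-m^2/2})$.

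Thus $m\mapsto a(m)$ is an analytic diffeomorphism of $\mathbb R$ with $a(-m)=-b(m)$, and $s$ is odd. Define
$$\sigma(a(m))=s(m)^2.$$
We have $s=2mG(m)(1+r(m))$ with $r,r'\to0$ at infinity. So $s$ and $s'$ have no large zeros, and $\sigma$ is bounded and tame.

Substitute $z=a(m)$ in (2), with $T$ continuous. Since $T(s^2)$ is even in $m$, only the odd part of $a^lG(a)$ contributes. By (5), this odd part is $\delta s^3/2$ for $l=0$ and $s/2$ for $l=1$. The two integrals are therefore
$$\frac{3\delta}2\int T(s^2)\,s^2s'\,dm\qquad\text{and}\qquad\frac12\int T(s^2)\,s'\,dm.$$
Both vanish because $s(\pm\infty)=0$. Hence $k^\star\ge3$.

For large $m$ we have $\sigma(-b)=\sigma(a)\ne\sigma(b)$, since $a<b$ and $\sigma$ is eventually strictly monotone. So $\sigma$ is not even, and Theorem 2.2 gives $k^\star=3$. ∎

## B Proofs of Section 3

In Theorem 3.1, statement (3) gives $k^\star(\sigma)\ge k^\star(\sigma_4)=4$, and hence (2) by Theorem 2.2. Clearly (2) implies (1).

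For the remaining implication, assume $k^\star\ge3$. By Appendix A.2, the normalization is affine and $\iota=1$. We may therefore assume that $\sigma$ is normalized and meromorphic, and that
$$F_0=G(a)-G(b),\qquad F_1=aG(a)+bG(b)$$
are Puiseux series.

### B.1 The Link is Even

Suppose not, so that $F_0\not\equiv0$. Replacing $\sigma(z)$ by $\sigma(-z)$ if necessary, we may assume $F_0>0$ for small $t$.

**Step 1: a single equation for the tails.** The Puiseux series $F_0/F_1$ is positive and tends to zero, so $t$ and $F_1$ are Puiseux series in it. In terms of $\ell=\log(F_0/F_1)$,
$$t=T(\ell),\qquad\log F_1=\mu\ell+h(\ell),$$
where $\mu>0$, and $T,h$ are convergent power series in $e^{\ell/N}$ for some $N$. On a half-plane $H=\{\operatorname{Re}\ell<-L\}$, both are holomorphic, $h$ is bounded, and $T'$ has no zero.

Put $x=a^2/2$, $\rho=F_0/G(a)$, $\lambda=\log\rho$ and $D=F_1/G(a)$. Since $1-\rho=G(b)/G(a)$, we have
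$$\rho=e^\lambda,\quad a=\sqrt{2x},\quad b=\sqrt{2x-2\log(1-\rho)},\quad D=a+(1-\rho)b,\quad \ell=\lambda-\log D. \tag{6}$$
The formula for $\log F_1$ becomes
$$x=\Psi(x,\lambda):=\log D-\mu\ell-h(\ell). \tag{7}$$
As $t\to0$ we have $x\to\infty$, and $\lambda\to-\infty$ by (3).

**Step 2: complex variables.** Use (6), with principal branches, as definitions on
$$\Omega=\{(x,\lambda):\operatorname{Re}x>X,\ \operatorname{Re}\lambda<0\},$$
where $X$ is large. Here $|\rho|<1$, so $a^2$ and $b^2$ have positive real part. Both $a$ and $b$ then lie in the sector $|\arg|<\pi/4$, and $|a+b|\ge|a|$. Since $(1-\rho)\log(1-\rho)$ is bounded,
$$\Big|\frac Da-(2-\rho)\Big|=\frac{|1-\rho|\,|b^2-a^2|}{|a|\,|a+b|}\le\frac{2\,|(1-\rho)\log(1-\rho)|}{|a|^2}=O(1/|x|).$$
For large $X$ this gives $\operatorname{Re}(D/a)\ge\frac12$ and $|D/a|\le4$. Thus $\log D$ is holomorphic on $\Omega$ and equals $\frac12\log|x|+O(1)$.

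Enlarging $X$, we also have $\operatorname{Re}\ell\le-L-1$. So $\Psi$ is holomorphic on $\Omega$, and for some constant $K$,
$$\Big|\Psi(x,\lambda)+\mu\lambda-\tfrac{1+\mu}2\log|x|\Big|\le K. \tag{8}$$

**Step 3: continuation of the solution.** Let $\Lambda=\{\operatorname{Re}\lambda<0,\ |\lambda|>R\}$, a connected open set. For $\lambda\in\Lambda$, let $\Delta_\lambda$ be the closed disc of radius $K+2$ about
$$x_0(\lambda)=-\mu\lambda+\tfrac{1+\mu}2\log|\mu\lambda|.$$
For large $R$, this disc lies in $\{\operatorname{Re}x>X\}$, and $|x|/|\mu\lambda|$ is uniformly close to $1$ on it. Then (8) gives $|\Psi(x,\lambda)-x_0(\lambda)|\le K+1$ on $\Delta_\lambda$.

By Rouché's theorem, (7) has exactly one solution $x(\lambda)$ in $\Delta_\lambda$, and it is simple and interior. By the implicit function theorem and uniqueness, $x(\lambda)$ is holomorphic on $\Lambda$. All the quantities in (6) thereby become holomorphic functions of $\lambda$, and $a(\lambda)$ is nonconstant.

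For the real solutions of Step 1, (8) gives $x/|\mu\lambda|\to1$, and then $x\in\Delta_\lambda$ for small $t$. These solutions therefore agree with $x(\lambda)$ on a negative half-line. There $\sigma(a)=t=T(\ell)$, so the identity theorem gives
$$\sigma(a(\lambda))=T(\ell(\lambda))\qquad\text{for all }\lambda\in\Lambda. \tag{9}$$

**Step 4: the contradiction.** Fix an integer $n$ with $2\pi n>R$, and take $\lambda_j\in\Lambda$ with $\lambda_j\to2\pi in$. The points $x(\lambda_j)\in\Delta_{\lambda_j}$ are bounded, and so are the $\ell(\lambda_j)$. Along a subsequence, $a(\lambda_j)\to a_0$ and $\ell(\lambda_j)\to\ell_0\in H$.

By (9), $\sigma$ is holomorphic at $a_0$, with value $T(\ell_0)$. Since $T'(\ell_0)\ne0$, we can use the local inverse of $T$ at $\ell_0$ to define holomorphic functions on a disc $V$ about $a_0$:
$$\tilde\ell=T^{-1}\circ\sigma,\qquad\tilde D(z)=\exp\big(z^2/2+\mu\tilde\ell(z)+h(\tilde\ell(z))\big),\qquad\tilde\rho=\tilde D\,e^{\tilde\ell}.$$
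For large $j$ and $\lambda$ near $\lambda_j$, equations (9), (7) and (6) show that their values at $a(\lambda)$ are $\ell$, $D$ and $\rho$. In particular $\tilde\rho(a_0)=\lim e^{\lambda_j}=1$, while $\tilde\rho\not\equiv1$.

Therefore $\tilde b(z)=(\tilde D(z)-z)/(1-\tilde\rho(z))$ is meromorphic on $V$, and its value at these points $a(\lambda)$ is $b$. By (6),
$$\exp\big((z^2-\tilde b(z)^2)/2\big)=1-\tilde\rho(z)$$
holds on a nonempty open subset of $V$, and hence on $V$ minus the poles of $\tilde b$.

The right side is holomorphic and vanishes at $a_0$. The left side is nonzero at $a_0$ if $\tilde b$ is holomorphic there, and has an essential singularity if $\tilde b$ has a pole there. Both cases are impossible, so $\sigma$ is even. ∎

### B.2 Proof of Theorem 3.1

Write $\sigma(z)=S(z^2)$ with $S$ meromorphic on $\mathbb C$, and let $\varphi(u)=ue^{-u}$. We use the standard description of the inverse of $\varphi$, which is the Lambert function up to signs [CGH+96]. The only finite asymptotic value of $\varphi$ is $0$. Its only critical point is $u=1$, which is simple and has value $1/e$. In particular, every local inverse of $\varphi$ continues along every path in $\mathbb C\setminus\{0,1/e\}$.

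Fix a small $s_0>0$, and let $u_-(s)<1<u_+(s)$ be the two real local inverses at $s_0$. Let $\alpha$ be the circle $|s|=s_0$. Let $\beta$ be the loop that follows the real axis from $s_0$, circles $1/e$ and returns. These loops generate the fundamental group. The loop $\alpha$ fixes $u_-$, which is holomorphic at $0$. The loop $\beta$ exchanges $u_-$ and $u_+$, and fixes every other local inverse.

Since $a=b$, we have $\varphi(a^2)=F_1(t)^2/4$. Inverting this Puiseux series shows that $t=S(u_+(s))$ is a convergent power series in $s^{1/N}$, for some $N$. Take $s_0$ within its domain of convergence, and let $\tilde u$ be the continuation of $u_+$ along $\alpha^N$. Then
$$S\circ\tilde u=S\circ u_+. \tag{10}$$

We claim that $\tilde u\ne u_\pm$. On the line $\operatorname{Re}u=1$ we have $|\varphi|\ge1/e$, so the continuation stays in $\operatorname{Re}u>1$. This gives $\tilde u\ne u_-$. In that half-plane $u-\log u$ is single-valued. It equals $-\log s$ along the path, so it changes by $-2\pi iN$. This gives $\tilde u\ne u_+$.

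Continuing (10) along $\beta$ now yields $S\circ\tilde u=S\circ u_-$. Hence the germ
$$g:=S\circ u_-=S\circ u_+$$
is invariant under both $\alpha$ and $\beta$. It extends to a single-valued meromorphic function on $\mathbb C\setminus\{0,1/e\}$. It has the finite limits $S(0)$ at $0$ and $S(1)$ at $1/e$, so it is meromorphic on $\mathbb C$. Finally, $S=g\circ\varphi$ holds near $u=0$, and hence everywhere. ∎

## C Proofs of Section 4

Nonconstant networks are tame, by the remark after Definition 1.2.

### C.1 Proof of Theorem 4.1 for $\mathcal A_1$

Each $\varrho\in\mathcal A_1$ is holomorphic near every real point and on the two half-planes $\pm\operatorname{Re}x>1$. On each half-plane it equals an affine function plus $O(|x|e^{-|\operatorname{Re}x|})$. Let
$$\Sigma_R=\{R+re^{i\theta}:r\ge0,\ |\theta|\le\pi/3\}.$$

We claim that every network $f$ is holomorphic on some $\Sigma_R$, where $f(z)=wz+b+o(1)$ as $|z|\to\infty$, with $w,b$ real. This is preserved by linear combinations, so it suffices to pass from $f$ to $\varrho\circ f$, increasing $R$ if needed. If $w=0$, we use that $\varrho$ is holomorphic near $b$. If $w\ne0$, then $f$ takes values in one of the half-planes, with $|\operatorname{Re}f|\ge c|z|$ and $|f|\le C|z|$. The estimate on that half-plane proves the claim.

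Suppose that $\sigma(z)=y+O(e^{-cz^2})$ as $z\to+\infty$. The affine part of $\sigma$ is then $y$. So $F(\zeta)=\sigma(R+\zeta^{2/3})-y$ is holomorphic on $\operatorname{Re}\zeta>0$, and bounded and continuous on the closure. It is $O(e^{-c\zeta^{4/3}})$ on the positive axis.

For each $A>0$, the function $e^{A\zeta}F(\zeta)$ is of exponential type and is bounded on the imaginary axis and the positive axis. The Phragmén–Lindelöf principle, applied in the two quadrants and then in the half-plane, gives $|e^{A\zeta}F(\zeta)|\le\sup|F|$. Letting $A\to\infty$ gives $F=0$, so $\sigma$ is constant.

The left tail is handled by the network $\sigma(-z)$. Thus neither tail of a nonconstant network converges at a Gaussian rate. By Theorem 2.2, $k^\star\le2$, and $k^\star=2$ forces $\sigma$ to be even. Conversely, an even link has $k^\star\ge2$ by symmetry. ∎

### C.2 Proof of Theorem 4.1 for $\mathcal A_2$

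All asymptotics here are as $z\to+\infty$. For an affine function $\ell$ of positive slope, put
$$G_\ell=\gamma\circ\ell,\qquad M_\ell=\Phi\circ(-\ell),\qquad R_\ell=M_\ell/G_\ell.$$
The next lemma is an instance of the Kolchin–Ostrowski principle [Kol68]. We prove it directly.

**Lemma C.1 (Independence of Mills Ratios).** *Let $\ell_1,\dots,\ell_r$ be distinct affine functions with slopes $w_i>0$, and let $Q$ be a nonzero real polynomial. Then $Q(z,R_{\ell_1},\dots,R_{\ell_r})\sim cz^n$ for some $c\neq0$ and $n\in\mathbb Z$.*

*Proof.* Each $R_{\ell_i}$ has the usual asymptotic expansion $\hat R_i\in\mathbb R[[1/z]]$. It satisfies $\hat R_i'=a_i\hat R_i-w_i$, where the polynomials $a_i=w_i\ell_i$ are distinct and of degree one. It suffices to show that the $\hat R_i$ are algebraically independent over $\mathbb R(z)$.

Otherwise, take a relation $P=\sum_\beta c_\beta X^\beta$ over $\mathbb R(z)$ whose leading monomial $X^\alpha$, in graded lexicographic order, is minimal. Normalize $c_\alpha=1$, and note that $\alpha\ne0$. The polynomial
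$$\partial_zP+\sum_i(a_iX_i-w_i)\,\partial_{X_i}P-(\alpha\cdot a)P$$
also vanishes at $\hat R$ and contains only smaller monomials, so it is zero. Thus, for every $\beta$,
$$c_\beta'-\big((\alpha-\beta)\cdot a\big)c_\beta=\sum_jw_j(\beta_j+1)\,c_{\beta+e_j}.$$
If $|\beta|=|\alpha|$, the right side is zero. The logarithmic derivative of a nonzero rational function vanishes at infinity, so $c_\beta\ne0$ then forces $(\alpha-\beta)\cdot a=0$.

Now take $\beta=\alpha-e_i$ with $\alpha_i>0$. Since $a_i\ne a_j$ for $j\ne i$, only the term $j=i$ survives on the right, and
$$c_\beta'-a_ic_\beta=w_i\alpha_i.$$
A rational solution of this equation has no pole, so it is a polynomial. The left side is then zero or of positive degree, a contradiction. ∎

Let $\mathcal R$ be the real algebra of functions generated by $1$, $z$ and all the $G_\ell$ and $M_\ell$. Let $\mathcal I$ be its ideal generated by the $M_\ell$. Elements of $\mathcal R$ grow at most polynomially, and each element of $\mathcal I$ is $O(e^{-\eta z^2})$ for some $\eta>0$.

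**Lemma C.2 (Tail Expansion).** *For every $\mathcal A_2$-network $f$ and every $A>0$, we have $f=\ell+P+O(e^{-Az^2})$ with $\ell$ affine and $P\in\mathcal I$.*

*Proof.* Only composition with $\varrho\in\mathcal A_2$ needs checking. For an affine $\ell$ of any slope, $\varrho\circ\ell$ is affine modulo $\mathcal I$, and $\varrho^{(j)}\circ\ell\in\mathcal R$ for all $j$. The derivatives of $\varrho$ of positive order are bounded on $\mathbb R$. Starting from an expansion of $f$ with $A+1$ in place of $A$, Taylor's formula gives, for large $J$,
$$\varrho\circ f=\varrho\circ\ell+\sum_{1\le j<J}\frac{\varrho^{(j)}\circ\ell}{j!}\,P^j+O(e^{-Az^2}).$$
The sum lies in $\mathcal I$. ∎

Now suppose that a nonconstant $\mathcal A_2$-network $\sigma$ has $k^\star\ge3$. It is entire, so $\sigma=g\circ\sigma_4$ by Theorem 3.1. Expanding $g$ at $0$ gives
$$\sigma(z)=y+cz^{2p}e^{-pz^2}+O(e^{-(p+1/2)z^2})$$
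with $c\ne0$ and an integer $p\ge1$. Apply Lemma C.2 with $A=p+1$. The affine part must be $y$, so
$$P-cz^{2p}e^{-pz^2}=O(e^{-(p+1/2)z^2}). \tag{11}$$

Substituting $M_\ell=G_\ell R_\ell$, write
$$P=\sum_qe^{q(z)}Q_q(z,R_{\ell_1},\dots,R_{\ell_r}),$$
where $q$ ranges over finitely many distinct quadratic polynomials with $q(0)=0$. Since $P\in\mathcal I$, we may take every $Q_q$ to satisfy $Q_q(z,0,\dots,0)=0$.

The left side of (11) is therefore a sum of the same form in which the coefficient of $e^{-pz^2}$ is a nonzero polynomial. By Lemma C.1, this sum is asymptotic to its dominant term $c'z^ne^{q(z)}$, where $c'\ne0$ and $q(z)\ge-pz^2$ for large $z$. This contradicts (11). ∎

## D Proofs of Section 5

### D.1 Proof of Theorem 5.1

Let $v=(\mathrm{He}_0\gamma,\dots,\mathrm{He}_{k-1}\gamma)$, so that $v'=-(\mathrm{He}_1\gamma,\dots,\mathrm{He}_k\gamma)$. Let $\varepsilon>0$ be a small constant, fixed in Step 2. A *chart* is a smooth function $x:\mathbb R\to\mathbb R$ with $x'>0$ and $x(\theta)=\varepsilon\theta$ outside a compact set. Put
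$$V_x(\theta)=\sum_{n\in\mathbb Z}v(x(\theta+2\pi n)).$$
For $h=x^{-1}$ and continuous $T$, a change of variables gives
$$\int T(\cos h(z))\,v'(z)\,dz=\int_0^{2\pi}T(\cos\theta)\,V_x'(\theta)\,d\theta.$$
Call $x$ *exact* if $V_x'(\theta)=\varepsilon^2\cos\theta\;e_k$. In that case
$$\mathbb E[T(\cos h(Z))\,\mathrm{He}_l(Z)]=0\quad(1\le l<k),\qquad\mathbb E[\cos h(Z)\,\mathrm{He}_k(Z)]=-\pi\varepsilon^2. \tag{12}$$
These identities imply $k^\star(\cos h)=k$.

**Step 1: a correction procedure.** Consider the matrix $[\mathrm{He}_l(z_i)]_{0\le i,l\le k}$, whose determinant is the Vandermonde product. Taking $z_0=Z$ and averaging gives
$$\det[\mathrm{He}_l(z_i)]_{1\le i,l\le k}=\prod_{1\le i<j\le k}(z_j-z_i)\cdot\mathbb E\prod_{i=1}^k(z_i-Z). \tag{13}$$
There is $R_k$ such that this is positive whenever $R_k\le z_1<\dots<z_k$.

Fix a smooth $\chi\ge0$, supported in a compact interval $J$, with $\sum_n\chi(\theta+2\pi n)=1$. Given a chart $x$, choose $\theta_1<\dots<\theta_k$ in $2\pi\mathbb Z$ such that the *windows* $W_i=\theta_i+J$ are disjoint and $x(W_i)\subset[R_k,\infty)$. For a smooth $2\pi$-periodic $u:\mathbb R\to\mathbb R^k$, set
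$$x_u(\theta)=x(\theta)+\sum_i\chi(\theta-\theta_i)\,u_i(\theta).$$
Then $V_{x_u}(\theta)-V_x(\theta)=\Gamma(\theta,u(\theta))$. Here $\Gamma$ is smooth, periodic in $\theta$, zero at $u=0$, and depends only on the restriction of $x$ to the windows.

The $i$-th column of $\partial_u\Gamma(\theta,0)$ is a convex combination of vectors $v'(z)$ with $z\in x(W_i)$. By (13) and multilinearity of the determinant, this matrix is invertible for every $\theta$.

The inverse function theorem, with $\theta$ as a compact parameter, now gives $\eta,C>0$ with the following property. For every smooth periodic $r$ with $\|r\|_{C^1}\le\eta$, there is a smooth periodic $u$ with
$$V_{x_u}=V_x+r,\qquad\|u\|_{C^1}\le C\|r\|_{C^1}. \tag{14}$$
The derivative bound follows from $u'=(\partial_u\Gamma)^{-1}(r'-\partial_\theta\Gamma)$ and $\partial_\theta\Gamma=O(|u|)$. The constants depend only on bounds for $\partial_u\Gamma(\theta,0)^{-1}$ and for the $C^2$ norm of $\Gamma$ on $|u|\le1$.

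**Step 2: a first exact chart.** Take $x(\theta)=\varepsilon\theta$, and choose $\theta_i$ within $2\pi$ of $(R_k+i)/\varepsilon$. As $\varepsilon\to0$, the matrix $\partial_u\Gamma(\theta,0)$ converges uniformly to the invertible matrix with columns $v'(R_k+i)$. The $C^2$ norm of $\Gamma$ stays bounded. So $\eta$ and $C$ can be taken independent of small $\varepsilon$.

By Poisson summation, $V_x$ differs from its mean $\bar V$ by $O(\varepsilon^2)$ in $C^1$. Apply (14) with $r=\bar V-V_x+\varepsilon^2\sin\theta\;e_k$. Then $x_u'=\varepsilon+O(\varepsilon^2)>0$ for small $\varepsilon$. Fix such an $\varepsilon$, and let $x_0=x_u$. This is an exact chart.

**Step 3: enlarging the domain of holomorphy.** We construct exact charts $x_j$ such that, for $j\ge1$, the inverse $h_j=x_j^{-1}$ agrees on $[-j-1,j+1]$ with a real polynomial $P_j$. Let $D_j=\{|z|\le j\}$. Conditions involving $P_j$ are omitted when $j=0$.

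The compact set $D_j\cup[-j-3,j+3]$ has connected complement. Apply Mergelyan's theorem to the function equal to $P_j'$ on the disc and to $h_j'$ on the segment, symmetrize under conjugation, and integrate. We obtain a real polynomial $P$ within any given tolerance of $P_j$ on $D_j$, and of $h_j$ in $C^1([-j-3,j+3])$.

Fix a smooth cutoff $\omega$, equal to $1$ on $[-j-2,j+2]$ and supported in $[-j-3,j+3]$. Put $\tilde h=h_j+\omega(P-h_j)$. For small tolerance, $\tilde x=\tilde h^{-1}$ is a chart, equal to $x_j$ outside $h_j([-j-3,j+3])$. As the tolerance tends to zero, $\tilde x\to x_j$ and $V_{\tilde x}\to V_{x_j}$ in $C^1$.

Choose windows with $x_j(W_i)\subset(\max(R_k,j+3),\infty)$. There $\tilde x=x_j$, so the constants in (14) do not depend on $P$. Apply (14) to $\tilde x$ with $r=V_{x_j}-V_{\tilde x}$. For small enough tolerance, this produces an exact chart $x_{j+1}$ whose inverse equals $P_{j+1}:=P$ on $[-j-2,j+2]$, and
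$$\sup_{D_j}|P_{j+1}-P_j|\le2^{-j},\qquad\|h_{j+1}-h_j\|_{C^1(\mathbb R)}\le2^{-j}.$$

The $P_j$ converge locally uniformly to an entire function $h$. On $\mathbb R$, this function is the uniform limit of the $h_j$ and has bounded derivative. The identities (12) pass to the limit by dominated convergence, so $\sigma=\cos h$ has the required properties. ∎

### D.2 Proof of Theorem 5.2

We use Ax's theorem [Ax71]. If $u_1,\dots,u_r$, with $r\ge1$, are holomorphic germs of one variable that are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ge r+1.$$

**Upper bound.** Let $z_1(y),\dots,z_m(y)$ be the inverse branches of $\sigma$ on $I$. Set $s_j=1$ if $z_j$ is increasing and $s_j=-1$ otherwise. Suppose $k^\star>m$. Applying (2) to indicators of subintervals of $I$ gives constants $C_l$ such that
$$\sum_{j=1}^ms_j\,z_j^l\,G(z_j)=C_l,\qquad0\le l\le m-1. \tag{15}$$

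These equations define a complex analytic subset of $\mathbb C^m$ that contains the injective continuous curve $y\mapsto z(y)$. A point of this curve is not isolated in the set, so a nonconstant holomorphic arc in the set passes through it. We now let $z_j$ denote the coordinates of this arc. They are distinct, so the Vandermonde system (15) shows that every $G(z_j)$ lies in $\mathbb C(z_1,\dots,z_m)$.

Among the germs $-z_j^2/2$, choose a maximal family $u_1,\dots,u_r$ that is $\mathbb Q$-linearly independent modulo constants. Then $r\ge1$, and every $z_j$ is algebraic over $\mathbb C(u_1,\dots,u_r)$. So is every $e^{u_i}$, being one of the $G(z_j)$. The transcendence degree in Ax's theorem is therefore at most $r$, a contradiction.

**Equality.** We use the flow from the proof of [DPLB24, Theorem 5.1]. For distinct nodes $x_1,\dots,x_m$, let $\omega_i(x)$ be the unique weights with
$$\sum_i\omega_i(x)P(x_i)=\mathbb E\,P(Z)\qquad\text{for all polynomials $P$ of degree less than }m.$$
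They are positive at the roots of $\mathrm{He}_m$, by Gauss quadrature, and hence also nearby. Starting from these roots, solve $x_i'=\omega_i(x)/\gamma(x_i)$ on a short interval $[0,t_0]$, on which the $x_i$ are increasing and have disjoint ranges.

Set $\sigma(x_i(t))=t$ for $0<t<t_0$, and $\sigma=0$ elsewhere. For a Borel set $B\subset(0,t_0)$ and $1\le l<m$,
$$\mathbb E\big[\mathrm{He}_l(Z)\mathbf 1_{\sigma(Z)\in B}\big]=\int_B\sum_i\omega_i(x(t))\,\mathrm{He}_l(x_i(t))\,dt=0.$$
The same holds for $B=\{0\}$, by taking complements. Hence $k^\star(\sigma)\ge m$, and the upper bound with $I=(0,t_0)$ gives equality. ∎
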